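\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}^+}

\title{\LARGE \bf The inverse circle criterion for dominance:\\ a short proof via Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the inverse circle criterion of Che, Chaffey and Forni. The criterion certifies strict $2$-dominance of a scalar Lur'e loop with slopes in $[0,K]$. It asks for a pole count and for a disk condition on the shifted Nyquist plot of the inverse linear part, infinite frequency included. We bound all closed-loop Jacobians by one quadratic Hamiltonian and read the dominance matrix off its stable subspace. The Kalman--Yakubovich--Popov lemma is not used. The proof covers every degree of dominance and allows direct feedthrough. The realization need not be minimal, provided that hidden modes are included in the pole count.
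\end{abstract}

\section{Introduction}

A cross coupled pair of transistors acts as a saturating negative resistance. Che, Chaffey and Forni \cite{che} combine it with a linear network $C$ to make a passive plant $P$ oscillate. Their design is based on $2$-dominance \cite{forni}, a matrix inequality which forces the asymptotic behavior of a system to be planar. The main result of \cite{che}, the inverse circle criterion, derives this inequality from the shifted Nyquist plot of $C^{-1}+2P$. Controller and plant enter this plot additively, which makes it convenient for design.

In this paper we prove the criterion from elementary linear systems theory. We write down a quadratic function $h(x,y)$ that bounds $y^T(\partial f+\lambda I)x$ for every closed-loop Jacobian $\partial f$. The Hamiltonian flow of $h$ conserves $h$, so $h$ vanishes on decaying solutions. The bound then shows that these solutions fill a graph $y=\Pi x$, and that $\Pi$ satisfies the dominance inequality.

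The proof in \cite{che} is a reduction to the circle criterion for dominance \cite[Corollary 4.5]{miranda}. That result depends on an interconnection theorem for $p$-dissipative systems and on the Kalman--Yakubovich--Popov (KYP) lemma, whose hard direction is quoted in \cite{miranda} from earlier work. The existence of the matrix is thus settled inside the KYP lemma. Its proofs use polynomial factorization for a controllable pair \cite{kalman}, optimal control \cite{willems}, or convex separation followed by a rank-one decomposition of the separating matrix \cite{rantzer}. The KYP lemma also underlies the treatment of indefinite common Lyapunov matrices in \cite{mason} and the recent account of absolute stability in \cite{scholl}. King and Nathanson \cite{king} avoid it for stable matrices, by means of duality, companion forms and the moment problem. The proof below needs none of these tools.

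The closest earlier work is the solution of Riccati equations by invariant subspaces of a Hamiltonian matrix \cite{potter}, \cite[Chapter 13]{zhou}; see \cite{anikushin} for systems with an exponential dichotomy. We borrow three further classical ideas. The first is the link between frequency conditions and imaginary eigenvalues of that matrix \cite{boyd}, used for dominance in \cite{padoan}. The second is the small perturbation of inputs and outputs that removes minimality from the strict bounded real lemma \cite{petersen,ball}. The third is the Lyapunov argument for the inertia theorem \cite{ostrowski}. The statements we prove are known, or are routine extensions of known ones. Our contribution is the short route to them, in which one inequality between the Jacobians and the perturbed Hamiltonian replaces the arguments on stabilizability, Riccati equations and dissipativity.

Section \ref{sec:model} recalls the model. Section \ref{sec:dominance} constructs the dominance matrix, and Section \ref{sec:criterion} deduces the criterion. Section \ref{sec:example} applies it to a DC motor.

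\section{The cross coupled controller}\label{sec:model}

Let $C=n_c/d_c\neq0$ be the impedance of the controller and $P=n_p/d_p$ the admittance of the plant, each a ratio of coprime real polynomials. As shown in \cite{che}, the differential current $u$ and the differential voltage $v$ of the transistor pair are related by
\[
v=G(s)u,\qquad u=\varphi(v),\qquad G=\frac{C}{1+2PC}.
\]
We only use that $\varphi:\R\to\R$ is differentiable and that, for some $K>0$,
\begin{equation}\label{eq:sector}
0\le\varphi'(v)\le K\qquad\text{for all }v\in\R .
\end{equation}
The inverse of the linear part is
\begin{equation}\label{eq:H}
H:=C^{-1}+2P=\frac{\chi}{n_cd_p},\qquad \chi:=d_cd_p+2n_cn_p .
\end{equation}

The closed loop has the state-space form
\begin{equation}\label{eq:lure}
\dot x=Ax+bu,\qquad v=cx+Du,\qquad u=\varphi(v),
\end{equation}
where $x\in\R^n$ and $G(s)=c(sI-A)^{-1}b+D$ is a real realization. Following the proof in \cite{che}, we identify the zeros of $H$ with the roots of $\chi$, and we take $\det(sI-A)$ proportional to $\chi$. If the fraction in \eqref{eq:H} is in lowest terms, the realization is minimal. Otherwise the common roots remain in $A$ as hidden modes. Other realizations are discussed at the end of Section \ref{sec:criterion}.

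We write $\Cp$ for the open right half plane. The Nyquist plot of $H(s-\lambda)$ consists of the values $H(j\omega-\lambda)$ for $\omega\in\R\cup\{\infty\}$, the same range of frequencies as in \cite{miranda}. The value $\infty$ lies outside every disk. Encirclements are counted along the usual contour, which is closed through $\Cp$ and passes to the right of poles on the imaginary axis.

\section{Dominance from a Hamiltonian system}\label{sec:dominance}

\subsection{Dominant systems}

We use the definition of \cite{forni}, writing $\Pi$ for the matrix since $P$ denotes the plant.

\begin{definition}\label{def:dominance}
Let $\lambda\ge0$. A system $\dot x=f(x)$ on $\R^n$ is \emph{strictly $p$-dominant with rate} $\lambda$ if
\begin{equation}\label{eq:dominance}
\partial f(x)^T\Pi+\Pi\,\partial f(x)+2\lambda\Pi\le-\varepsilon I
\end{equation}
for all $x$, for some $\varepsilon>0$ and some symmetric $\Pi$ with inertia $(p,0,n-p)$, that is, with $p$ negative and $n-p$ positive eigenvalues.$\hfill\lrcorner$
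\end{definition}

Our main tool is the splitting of a linear flow. If a real matrix $M$ has no eigenvalue on the imaginary axis, the state space of $\dot z=Mz$ is the direct sum of a \emph{stable subspace}, where solutions tend to zero as $t\to+\infty$, and an \emph{unstable subspace}, where they tend to zero as $t\to-\infty$. The dimension of the latter is the number of eigenvalues of $M$ in $\Cp$.

\subsection{Construction of the dominance matrix}

\begin{proposition}\label{prop:main}
Let $F\in\R^{n\times n}$ have $p$ eigenvalues in $\Cp$ and none on the imaginary axis. Let $b,c^T\in\R^n$, $\kappa>0$ and $g(s)=c(sI-F)^{-1}b$. If
\begin{equation}\label{eq:freq}
\kappa\,\Re\, g(j\omega)<1\qquad\text{for all }\omega\in\R,
\end{equation}
then there are $\varepsilon>0$ and a symmetric $\Pi$ with inertia $(p,0,n-p)$ such that, for all $k\in[0,\kappa]$,
\begin{equation}\label{eq:lmi}
(F+kbc)^T\Pi+\Pi(F+kbc)\le-\varepsilon I .
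\end{equation}
$\hfill\lrcorner$
\end{proposition}

\begin{proof}
For $z=(x,y)\in\R^n\times\R^n$ define
\begin{equation}\label{eq:h}
h(z)=y^TFx+\frac{\kappa}{4}(cx+b^Ty)^2+\frac{\varepsilon}{2}|z|^2 .
\end{equation}
Since $4\alpha\beta\le(\alpha+\beta)^2$ for real $\alpha,\beta$, every $k\in[0,\kappa]$ satisfies
\begin{equation}\label{eq:key}
y^T(F+kbc)x\le h(z)-\frac{\varepsilon}{2}|z|^2 .
\end{equation}
Hamilton's equations $\dot x=\nabla_yh$, $\dot y=-\nabla_xh$ are
\begin{equation}\label{eq:ham}
\dot x=Fx+bw+\varepsilon y,\qquad
\dot y=-F^Ty-c^Tw-\varepsilon x,
\end{equation}
with $w=\frac{\kappa}{2}(cx+b^Ty)$. This linear system conserves $h$. It also conserves $x_1^Ty_2-y_1^Tx_2$ along any two solutions $z_1,z_2$.\footnote{Write $h=\frac12z^TSz$ with $S$ symmetric, and $J=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. Then $\dot z=JSz$, so $\dot h=z^TSJSz=0$ and $\frac{d}{dt}z_1^TJz_2=z_1^T(SJ^TJ+J^2S)z_2=0$.}

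\emph{1) Choice of $\varepsilon$.} Suppose that for $\varepsilon=0$ the system \eqref{eq:ham} has an eigenvector $(x,y)$ with eigenvalue $j\omega$. Then
\[
x=(j\omega I-F)^{-1}bw,\qquad y=(-j\omega I-F^T)^{-1}c^Tw .
\]
Hence $w=\frac{\kappa}{2}\big(g(j\omega)+g(-j\omega)\big)w=\kappa\,\Re\, g(j\omega)\,w$. By \eqref{eq:freq}, $w=0$, so $x=y=0$, a contradiction. Eigenvalues depend continuously on $\varepsilon$, so we can fix $\varepsilon>0$ for which \eqref{eq:ham} still has no eigenvalue on the imaginary axis.

\emph{2) The matrix.} Let $E$ be either the stable or the unstable subspace of \eqref{eq:ham}. Solutions in $E$ tend to zero in one time direction, so both conserved quantities vanish on $E$. By \eqref{eq:key},
\begin{equation}\label{eq:onE}
2y^T(F+kbc)x\le-\varepsilon\big(|x|^2+|y|^2\big)\quad\text{on }E .
\end{equation}
In particular $x=0$ forces $y=0$, so $\dim E\le n$. The two dimensions add up to $2n$, so both equal $n$. The stable subspace is therefore a graph $y=\Pi x$ over $\R^n$. The identity $x_1^Ty_2=y_1^Tx_2$ says that $\Pi$ is symmetric, and \eqref{eq:onE} gives \eqref{eq:lmi}.

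\emph{3) Its inertia.} By \eqref{eq:lmi} with $k=0$, the form $x^T\Pi x$ strictly decreases along nonzero solutions of $\dot x=Fx$. On the stable subspace of $F$ it tends to zero as $t\to+\infty$, so it is positive definite there. On the unstable subspace it tends to zero as $t\to-\infty$, so it is negative definite there. These subspaces have dimensions $n-p$ and $p$. Thus $\Pi$ has at least $n-p$ positive and at least $p$ negative eigenvalues, which determines its inertia.
\end{proof}

The usual Hamiltonian argument obtains the dimension of the stable subspace from the symmetry of the spectrum, and its graph property from stabilizability. It then derives a Riccati equation, from which one passes to a strict dissipation inequality and finally to the closed loop. Here \eqref{eq:onE} gives the dimension, the graph property and the strict closed-loop inequality at once. No controllability or observability is involved. The proof is also constructive: $\Pi=YX^{-1}$ whenever the columns of $\left[\begin{smallmatrix}X\\Y\end{smallmatrix}\right]$ form a basis of the stable subspace of \eqref{eq:ham}.

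\section{The inverse circle criterion}\label{sec:criterion}

The case $p=2$ of the next theorem is \cite[Theorem 2]{che}.

\begin{theorem}[Inverse circle criterion]\label{th:main}
Take the loop \eqref{eq:lure} with the conventions of Section \ref{sec:model}, a rate $\lambda\ge0$ and an integer $p\ge0$. Let $q$ count the poles of $P(s-\lambda)$ in $\Cp$, and let $r$ count the zeros of $C(s-\lambda)$ in $\Cp$. Assume that $H=C^{-1}+2P$ has the following properties:
\begin{enumerate}
\item no zero of $H$ lies on the line $\Re\, s=-\lambda$;
\item the Nyquist plot of $H(s-\lambda)$ winds $p-(q+r)$ times clockwise around the origin;
\item this plot does not meet the closed disk
\[
\{\zeta\in\mathbb{C}\,:\,|\zeta-K/2|\le K/2\}.
\]
\end{enumerate}
Then, for every $\varphi$ satisfying \eqref{eq:sector}, the loop is well posed and strictly $p$-dominant with rate $\lambda$. The same $\Pi$ and $\varepsilon$ serve for all such $\varphi$.$\hfill\lrcorner$
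\end{theorem}

\begin{proof}
Put $F=A+\lambda I$, so that $G(s-\lambda)=g(s)+D$. The eigenvalues of $F$ are the roots of $\chi(s-\lambda)$. By 1), none is on the imaginary axis. Let $N$ of them lie in $\Cp$. By \eqref{eq:H} and the argument principle, the winding number in 2) is $N-(q+r)$; a common root of numerator and denominator is counted in both terms. Hence $N=p$.

A complex number $\zeta$ is outside the disk exactly when $|\zeta|^2>K\,\Re\,\zeta$, that is, when $\zeta\neq0$ and $K\,\Re(1/\zeta)<1$. The last inequality also holds for $\zeta=\infty$. So 3) gives
\begin{equation}\label{eq:halfplane}
K\big(\Re\, g(j\omega)+D\big)<1,\qquad\omega\in\R\cup\{\infty\}.
\end{equation}

If $D=0$, this is \eqref{eq:freq} with $\kappa=K$. The closed-loop Jacobian satisfies $\partial f(x)+\lambda I=F+\varphi'(cx)\,bc$, so \eqref{eq:lmi} implies \eqref{eq:dominance}.

For general $D$, \eqref{eq:halfplane} at $\omega=\infty$ gives $KD<1$. Then \eqref{eq:halfplane} yields \eqref{eq:freq} with $\kappa=K/(1-KD)$. The map $v\mapsto v-D\varphi(v)$ has derivative at least $\min\{1,1-KD\}>0$, so it has a differentiable inverse on $\R$. The loop equation $v-D\varphi(v)=cx$ therefore determines $u=\psi(cx)$, where
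\[
\psi'(cx)=\frac{\varphi'(v)}{1-D\varphi'(v)}\in[0,\kappa].
\]
Now $\partial f(x)+\lambda I=F+\psi'(cx)\,bc$, and \eqref{eq:lmi} again implies \eqref{eq:dominance}.
\end{proof}

The choice of realization matters only in the first paragraph of this proof. Under 3), the rest applies to every realization of $G$ for which $A+\lambda I$ has $p$ eigenvalues in $\Cp$ and none on the imaginary axis. No other realization can satisfy the conclusion. Indeed, for $\varphi=0$, \eqref{eq:dominance} excludes imaginary eigenvalues of $A+\lambda I$, and the last step in the proof of Proposition \ref{prop:main} then shows that exactly $p$ lie in $\Cp$.

\section{Example: a DC motor}\label{sec:example}

The motor and the RC controller of \cite[Section VI]{che} are
\[
P(s)=\frac{2(s+10)}{s^2+14s+41},\qquad C^{-1}(s)=\frac23+\frac{s}{10}.
\]
For $\lambda=8$ we have
\[
H(s-8)=\frac{3s-4}{30}+\frac{4(s+2)}{s^2-2s-7},
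\]
so $q=1$ and $r=0$. On the imaginary axis the denominator does not vanish, and
\[
\Re\, H(j\omega-8)=-\frac{2}{15}-\frac{8(2\omega^2+7)}{(\omega^2+7)^2+4\omega^2}<0 .
\]
Together with $H(\infty)=\infty$, this gives conditions 1) and 3) for every $K>0$. On the closing arc $H(s-8)\sim s/10$, so the plot winds once clockwise around the origin, and 2) holds with $p=2$. The loop is thus strictly $2$-dominant with rate $8$ for every $K>0$. Here $n=3$, and for small $\varepsilon>0$ the dominance matrix is given by the stable subspace of the six-dimensional system \eqref{eq:ham}.

\section{CONCLUSIONS}

We have derived the inverse circle criterion from the argument principle and the splitting of a linear flow into stable and unstable subspaces. The disk condition keeps the spectrum of the Hamiltonian system off the imaginary axis. Its two conservation laws produce the dominance matrix, and the encirclement count fixes the inertia.

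The result concerns dominance alone. To conclude that a circuit oscillates, one also needs bounded trajectories and an analysis of the equilibria. These are the subject of the later sections of \cite{che} and have not been revisited here.

\end{document}
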